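# Minimal realizations of bilinear quadratic output systems and the limits of balanced truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and bilinear systems, a pair of Gramians reveals how many states an input-output map needs. We show that, unless P = NP, no Gramians computable in polynomial time can do this for all bilinear quadratic output (BQO) systems, even up to a constant factor. For all fixed $K\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish stable single-input single-output BQO systems with an exact realization of order $r$ from those for which every BQO model of order at most $Kr$ has relative $L^2$ error at least $1-\varepsilon$ on a given pulse input. Without complexity assumptions, we construct systems with a growing number of inputs and realizations of order $r$ on which every method that respects changes of coordinates needs more than $r^2/8$ states to be accurate for small inputs. This includes balanced truncation at a singular value gap, and it is sharp up to a constant factor. Generic BQO systems, in contrast, are minimal and determined up to similarity by their input-output maps.

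**Key words.** Model order reduction, balanced truncation, bilinear systems, quadratic outputs, minimal realization, hardness of approximation, sumsets

**MSC codes.** 93B11, 93B15, 93B20, 93C10, 68Q17, 11B13

## 1. Introduction

A bilinear quadratic output (BQO) system $\Sigma$ of order $n$, with $m$ inputs and $p$ outputs, has the form

$$
\begin{aligned}
\dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
y_j(t)&=(Cx(t))_j+x(t)^TM_jx(t),\qquad j=1,\dots,p,
\end{aligned}\tag{1.1}
$$

where all matrices are real and the $M_j$ are symmetric. The choice $M_j=0$ gives the bilinear systems, and the choice $N_k=0$ gives the linear quadratic output systems of [3]. Model order reduction asks for a system $\hat\Sigma$ of the same form and of much smaller order whose output $\hat y$ is close to $y$.

Balanced truncation (BT) selects the states of $\hat\Sigma$ by means of a reachability Gramian $P$ and an observability Gramian $Q$. For linear systems [16], it rests on realization theory. The Hankel singular values (HSVs), that is, the square roots of the eigenvalues of $PQ$, depend only on the input-output map, apart from zeros. The number of nonzero HSVs is the minimal order. In particular, if an exact model of order $r$ exists, BT finds one. The same holds within the class of bilinear systems when their Gramians exist, by the realization theory in [6].

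For BQO systems, Gramians were introduced by Padhi [17] and by Faßbender, Gugercin and Peters [8]. The latter observe that (1.1) has many dual systems, each with its own observability Gramian. They show that the kernels of their Gramians contain only dispensable states, in suitable senses, and they compare the resulting reduced models numerically. An $\mathcal H_2$ theory is developed in [9]. This raises a basic question: does any choice of Gramians, whether among those of [8] or not, detect how far a BQO system can be reduced?

We answer this question in three parts.

* Outside a proper algebraic subset of the parameters, a BQO system is minimal and its minimal realization is unique up to similarity (Theorem 3.3). For every BQO system with a realization of order $r$, lifting to a bilinear system yields one of order at most $r(r+3)/2$.
* The quadratic loss of lifting cannot be avoided by a method that respects changes of state coordinates and signed permutations of the inputs and output. On an explicit family with a growing number of inputs, such a method either keeps more than $r^2/8$ states or has relative error tending to one for small inputs (Theorem 4.2).
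* Unless P = NP, no polynomial-time method of any kind achieves a constant factor in the order. This holds for stable single-input single-output (SISO) systems whose Gramians exist. It holds even if an exact model of order $r$ is known to exist and we accept any BQO model of order $Kr$ with relative error below $1-\varepsilon$ on one pulse input (Theorem 6.2 and Corollary 6.3).

The last statement is the main result. It differs from the NP-hardness of optimal $\mathcal H_\infty$ approximation of linear systems [11], since an exact linear model of low order is always easy to find. It also differs from hardness results for quadratization such as [12], where the new states must be monomials. Our reduced models are arbitrary BQO systems. They need not be stable or arise by projection.

The proof uses the fact that the free response of a BQO system contains only pairwise sums of frequencies of its state. This leads to the *2-sumset cover* problem: given a finite set $S\subset\mathbb Z$, find a smallest $\Lambda\subset\mathbb Z$ with $S\subseteq\Lambda+\Lambda$. The problem was studied in [7, 4], and the strongest earlier inapproximability result we know of is APX-hardness [7]. Deciding whether $S$ equals a sumset is NP-complete [1]. We prove hardness within every constant factor, even if only an arbitrarily small fixed fraction of $S$ has to be covered (Theorem 5.4).

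Section 2 collects notation and the results we cite. Section 3 treats lifting and generic systems, and Section 4 proves the quadratic lower bound. Section 5 contains the combinatorial part of the hardness proof, and Section 6 transfers it to BQO systems.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$, and we use the spectral norm for matrices. Inputs are piecewise continuous. Two systems are *equivalent* if they have the same output for every input. They are *similar* if their matrices are related by an invertible change of state $x\mapsto Tx$. The least order of a BQO system equivalent to $\Sigma$ is denoted by $r_{\min}(\Sigma)$.

We call (1.1) *admissible* if, for some $\alpha>0$,

$$
\|e^{At}\|\le e^{-\alpha t}\quad(t\ge0),\qquad \sum_k\|N_k\|^2<2\alpha,\qquad \sum_j\|M_j\|^2<2\alpha .
$$

By [8, Section 4], the Gramians of an admissible system exist. For $0\le\phi\le1$, they are the unique solutions of

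$$
\begin{aligned}
AP+PA^T+\sum_kN_kPN_k^T+BB^T&=0,\\
A^TQ+QA+\phi^2\sum_kN_k^TQN_k+\sum_jM_jPM_j+C^TC&=0 .
\end{aligned}\tag{2.1}
$$

The values $\phi=1$ and $\phi=0$ give the Gramians $Q^S$ and $Q^A$ of [8]. Intermediate values give the mixed Gramians with equal parameters.

Our examples are built from products of first-order filters. Let $G$ be a finite set, and let $\dot\xi_g=\lambda_g\xi_g+u_{k(g)}$ with $\xi_g(0)=0$ for $g\in G$. For $F\subseteq G$, put $\xi^F=\prod_{g\in F}\xi_g$, with $\xi^\emptyset=1$. Then

$$
\frac{d}{dt}\xi^F=\Big(\sum_{g\in F}\lambda_g\Big)\xi^F+\sum_{g\in F}u_{k(g)}\,\xi^{F\setminus\{g\}} .\tag{2.2}
$$

Call a family $\mathcal F$ of nonempty subsets of $G$ *closed* if it contains every nonempty subset of each of its members. For a closed family, (2.2) is a bilinear state equation for $(\xi^F)_{F\in\mathcal F}$.

We use three known results. The first concerns bilinear realizations.

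**Theorem 2.1** ([6]). *A bilinear system with $x(0)=0$ has least order among the equivalent bilinear systems if and only if no proper subspace invariant under $A,N_1,\dots,N_m$ contains the range of $B$, and no nonzero such subspace lies in $\ker C$. In that case its trajectories span the state space. Any two equivalent bilinear systems of least order are similar.*

A *label cover instance* consists of a simple bipartite graph $(V_1\cup V_2,E)$, regular on each side, and maps $\pi_{vw}:[R]\to[R]$ for $vw\in E$, where $v\in V_1$ and $w\in V_2$. A labeling $\sigma:V_1\cup V_2\to[R]$ satisfies $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$. The *value* is the largest fraction of edges satisfied by a labeling. The next result combines the PCP theorem [2] with parallel repetition [19]. For the regular form, see [10, Section 2].

**Theorem 2.2.** *There is $c_0>0$ such that, for every fixed $R\in\{7,7^2,\dots\}$, a 3-CNF formula can be mapped in polynomial time to a label cover instance with label set $[R]$. Its value is $1$ if the formula is satisfiable and at most $R^{-c_0}$ otherwise.*

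The third result is the classical Müntz–Szász distance formula; see [18].

**Lemma 2.3.** *Let $\lambda,\zeta_1,\dots,\zeta_\nu$ have negative real parts. Let $\mathcal K\subset L^2(0,\infty)$ be the solution space of $\prod_i(\frac{d}{dt}-\zeta_i)\eta=0$, and let $e$ be a multiple of $e^{\lambda t}$ of norm one. Then*

$$
\operatorname{dist}(e,\mathcal K)=\prod_{i=1}^\nu\frac{|\lambda-\zeta_i|}{|\lambda+\bar\zeta_i|}.
$$

Indeed, the Laplace transform maps $\mathcal K^\perp$ onto $b\mathcal H_2$, where $b(s)=\prod_i(s+\bar\zeta_i)/(s-\zeta_i)$. It maps $e$ to a normalized reproducing kernel at $-\bar\lambda$, so the distance is $|b(-\bar\lambda)|$.

## 3. Minimal realizations

The states of a bilinear system can satisfy quadratic relations. A quadratic output is affected by these relations, but the equations (2.1) do not take them into account.

**Example 3.1.** Consider the admissible system

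$$
\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+x_1u,\qquad y=x_1^2-2x_2 .
$$

Since $x_2=x_1^2/2$ along every trajectory, the output is identically zero. Nevertheless, $P=\operatorname{diag}(\frac12,\frac18)$ and $Q=\operatorname{diag}(\frac{1+2\phi^2}4,1)$ are positive definite for every $\phi$. The squared $\mathcal H_2$ norm of [9] is $B^TQ^SB=3/4$. Thus neither the nonzero HSVs nor this norm are determined by the input-output map. For this reason we measure all errors on the output itself.

An invariant is obtained by lifting, as in [17, Section 3.1]. The vector $z=(x,(x_ix_j)_{i\le j})$ satisfies a bilinear state equation, and $y$ is linear in $z$. We call this bilinear system of order $n(n+3)/2$ the *lift* of $\Sigma$. Its input matrix is $[B^T\ 0]^T$, and its bilinear matrices are block lower triangular with leading blocks $N_k$. Its drift matrix is $\operatorname{diag}(A,A^{(2)})$. If $A$ has eigenvalues $\zeta_1,\dots,\zeta_n$, then $A^{(2)}$ has eigenvalues $\zeta_i+\zeta_j$ for $i\le j$.

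Let $r_{\rm bil}(\Sigma)$ be the least order of a bilinear system equivalent to $\Sigma$. By Theorem 2.1, such a system is obtained from the lift by removing its unreachable and unobservable parts.

**Proposition 3.2.** *Every BQO system satisfies $r_{\min}\le r_{\rm bil}\le r_{\min}(r_{\min}+3)/2$.*

*Proof.* Bilinear systems are BQO systems, which gives the first inequality. Lifting a BQO realization of order $r_{\min}$ gives the second. ∎

For generic systems, the classical uniqueness theorem survives.

**Theorem 3.3.** *Let $\Sigma$ have order $n$, and put $\zeta_0=0$. Assume that the numbers $\zeta_i+\zeta_j$, $0\le i\le j\le n$, are distinct and that the lift is a bilinear system of least order. Then $r_{\min}(\Sigma)=n$, and every equivalent BQO system of order $n$ is similar to $\Sigma$. For all $n,m,p\ge1$, the assumptions hold outside a proper algebraic subset of the parameter space.*

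*Proof.* Since $r_{\rm bil}=n(n+3)/2$, Proposition 3.2 gives $r_{\min}=n$. Let $\Sigma'$ be equivalent to $\Sigma$ and of order $n$. Its lift also has least order, so the two lifts are related by a similarity $T$.

Put $\psi(t)=\sum_{i=0}^ne^{\zeta_it}=\sum_k\psi_kt^k$. The eigenvalues of the lifted drift matrix determine

$$
\psi(t)^2+\psi(2t)=2\sum_{0\le i\le j\le n}e^{(\zeta_i+\zeta_j)t}.
$$

For $k\ge1$, the coefficient of $t^k$ on the left is $(2n+2+2^k)\psi_k+\sum_{0<l<k}\psi_l\psi_{k-l}$. Hence $\psi$ is determined recursively, and $A$ and $A'$ have the same eigenvalues.

The spectra of $A$ and $A^{(2)}$ are disjoint, so $T$ is block diagonal. Its leading block $T_1$ transforms $A,B,N_k$ into $A',B',N_k'$, and $x'=T_1x$ along all trajectories. The functions $x_i$ and $x_ix_j$ are linearly independent on the trajectories, by Theorem 2.1. Comparing outputs therefore gives $C=C'T_1$ and $M_j=T_1^TM_j'T_1$.

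The assumptions consist of a nonvanishing discriminant and two full-rank conditions, so one example proves the last claim. Take $A=-\operatorname{diag}(3,3^2,\dots,3^n)$ and $N_k=0$, and let all entries of $B,C,M_j$ equal one. The sums $\zeta_i+\zeta_j$ are distinct. Hence every subspace invariant under the lifted drift is a coordinate subspace. If such a subspace contains the range of the input matrix, it contains the coordinates $x_i$. Invariance under the bilinear matrices then gives the coordinates $x_ix_j$. Finally, the lifted output matrix has no zero column. Theorem 2.1 applies. ∎

## 4. Coordinate-free reduction methods

Gramian-based methods do not depend on the numbering or the signs of the inputs. We show that this property alone forces the quadratic loss in Proposition 3.2.

Let $\Sigma$ have a single output, and let $O$ be a signed permutation matrix of size $m$. Write $\Sigma^{O,\pm}$ for the system obtained by replacing $u$ with $Ou$ and $y$ with $\pm y$.

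**Definition 4.1.** A reduction method $\Sigma\mapsto\mathcal R(\Sigma)$, returning BQO systems, is *coordinate-free* if $\mathcal R(\Sigma)^{O,\pm}$ is similar to $\mathcal R(\Sigma')$ whenever $\Sigma^{O,\pm}$ is orthogonally similar to $\Sigma'$.

The equations (2.1) are unchanged when $\Sigma$ is replaced by $\Sigma^{O,\pm}$. The same is true of the equations for the truncated Gramians in [8, Section 5]. Truncation at a gap in the HSVs determines the projection subspaces uniquely. Hence BT at a gap is coordinate-free for each of these Gramians. By Theorem 2.1, so is the passage to a bilinear realization of least order.

For even $m$, let $\dot\xi_k=-m\xi_k+u_k$ for $k\in[m]$. Let $\Sigma_m$ have the states $\xi^F$, $\emptyset\ne F\subseteq[m]$, and the linear output $y=\xi^{[m]}$. By (2.2), $\|N_k\|\le1$, so $\Sigma_m$ is admissible.

**Theorem 4.2.** *The system $\Sigma_m$ is equivalent to a BQO system of order $r=2^{m/2+1}-2$. Let $\hat\Sigma$ be obtained from $\Sigma_m$ by a coordinate-free method. Then either $\hat\Sigma$ has order at least $2^{m-1}>r^2/8$, or, for every input $u$,*

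$$
\hat y(t;cu)=O(|c|^{m+2})\quad(c\to0),\qquad\text{whereas}\qquad y(t;cu)=c^my(t;u).
$$

*The estimate is uniform on bounded time intervals. In the second case, the relative $L^2$ error therefore tends to one on every bounded interval on which $y(\cdot\,;u)\not\equiv0$.*

*Proof.* Split $[m]$ into two sets $F_1,F_2$ of size $m/2$. Their nonempty subsets form a closed family of size $r$, and $y=\xi^{F_1}\xi^{F_2}$. This proves the first claim.

Let $O$ be a signed permutation matrix, and choose the output sign to be the product of its nonzero entries. Then $\Sigma_m^{O,\pm}$ is similar to $\Sigma_m$ by a signed permutation of the states. Thus $\hat\Sigma^{O,\pm}$ is similar to $\hat\Sigma$. With $\bar x=(1,\hat x)$, write $\hat\Sigma$ as

$$
\dot{\bar x}=\Big(\bar A+\sum_ku_k\bar N_k\Big)\bar x,\qquad \hat y=\bar x^T\bar M\bar x .
$$

We obtain invertible matrices $T_O$ with

$$
\bar x(t;Ou)=T_O\bar x(t;u),\qquad \hat y(t;Ou)=\pm\hat y(t;u).\tag{4.1}
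$$

The function $s\mapsto\bar x(t;\operatorname{diag}(s)u)$ is entire, and its power series converges uniformly for bounded $s$ and $t$. Let $z_F(t;u)$ be the coefficient of $\prod_{k\in F}s_k$. Let $X_F$ be the span of these vectors over all $t$ and $u$. The spaces $X_F$ have three properties.

1. For diagonal $O$, (4.1) shows that $T_O$ acts on $X_F$ as the scalar $\prod_{k\in F}O_{kk}$. Different sets $F$ give different sign patterns, so the sum of the $X_F$ is direct.
2. For a permutation matrix $O$, the matrix $T_O$ maps $X_F$ onto the space of the permuted set. Hence $\dim X_F$ depends only on $|F|$.
3. For $F\ne\emptyset$, we have $\dot z_F=\bar Az_F+\sum_{k\in F}u_k\bar N_kz_{F\setminus\{k\}}$ and $z_F(0)=0$. Hence, if the spaces vanish for one cardinality, they vanish for all larger ones.

If $X_F\ne0$ for $|F|=m/2$, these properties show that $\bar x$ has dimension at least $\sum_{j\le m/2}\binom mj\ge2^{m-1}+1$. This is the first alternative.

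Otherwise $X_F=0$ whenever $|F|\ge m/2$. The coefficient of $s_1\cdots s_m$ in $\hat y(t;\operatorname{diag}(s)u)$ is then

$$
\sum_{F\subseteq[m]}z_F^T\bar Mz_{[m]\setminus F}=0 .
$$

By (4.1), this function is odd in each $s_k$. All its remaining terms therefore have degree at least $m+2$. ∎

## 5. Hardness of sumset covers

Theorem 4.2 leaves room for methods that break symmetries. To treat all efficient methods, we first reduce label cover to a problem about splitting sets into halves. We then encode that problem by integers. The running times below are polynomial for fixed values of the stated constants.

### 5.1. A family of sets of constant size

The following construction makes the two parts of a set behave independently, apart from one prescribed relation between their labels. Its proof uses the fourth-moment criterion for quasirandomness [5].

**Lemma 5.1.** *Let $R\ge2$, $f=\lceil R\ln(2R)\rceil$ and $\theta>0$. There are an integer $D$, a coloring $\chi:[D]\to[R]$ with classes of equal size, and a map $h:\binom{[D]}{f-1}\to[R]$ with the following properties. Put $D'=\binom D{f-1}$ and, for $\pi:[R]\to[R]$,*

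$$
\mathcal T_\pi=\Big\{T\in\tbinom{[D]}f:\ \chi(T)=[R],\ \ h(T\setminus\{z\})=\pi(\chi(z))\text{ for all }z\in T\Big\}.
$$

*(i) $|h^{-1}(b)|\le2D'/R$ for all $b\in[R]$.*

*(ii) $0<|\mathcal T_\pi|\le2|\mathcal T_{\pi'}|$ for all $\pi,\pi'$.*

*(iii) For $X\subseteq[D]$ and $\mathcal Y\subseteq\binom{[D]}{f-1}$, put*

$$
\mu_X(a)=\frac{R\,|X\cap\chi^{-1}(a)|}{D},\qquad \mu_{\mathcal Y}(b)=\frac{R\,|\mathcal Y\cap h^{-1}(b)|}{D'} .
$$

*For every $\pi$, the fraction of members of $\mathcal T_\pi$ of the form $\{z\}\cup F$, with $z\in X$ and $F\in\mathcal Y$, is at most*

$$
\theta+\frac{3f}R\sum_{a\in[R]}\mu_X(a)\,\mu_{\mathcal Y}(\pi(a)).
$$

*Proof.* Note that $f\ge3$. Let $D\to\infty$ through multiples of $R$, fix $\chi$, and choose the values of $h$ independently and uniformly. There are only finitely many maps $\pi$, so it suffices to prove each estimate with probability tending to one. Property (i) follows from the law of large numbers.

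Let $\gamma$ be the number of $f$-sets containing all colors. A union bound gives

$$
\gamma\ge\big(1-R(1-1/R)^f\big)\tbinom Df\ge\tfrac12\tbinom Df .
$$

Each such set lies in $\mathcal T_\pi$ with probability $R^{-f}$. Two of these events are independent unless the sets share at least $f-1$ elements. The variance of $|\mathcal T_\pi|$ is therefore $O(D^{f+1})$. By Chebyshev's inequality, with probability tending to one,

$$
|\mathcal T_\pi|=(1+o(1))\gamma R^{-f}.\tag{5.1}
$$

This proves (ii).

For (iii), define a $D\times D'$ matrix $Y$ by $Y_{z,F}=0$ if $z\in F$, and otherwise by

$$
Y_{z,F}=\mathbf 1[h(F)=\pi(\chi(z))]\Big(\prod_{z''\in F}\mathbf 1\big[h((F\cup\{z\})\setminus\{z''\})=\pi(\chi(z''))\big]-R^{1-f}\Big).
$$

We have

$$
\|Y\|^4\le\operatorname{tr}\big((YY^T)^2\big)=\sum_{z,z',F,F'}Y_{z,F}Y_{z',F}Y_{z,F'}Y_{z',F'} .
$$

Suppose that $\{z\},\{z'\},F,F'$ are pairwise disjoint. The $f-1$ arguments of $h$ inside the large parentheses of $Y_{z,F}$ contain $z$ and meet $F$. No other argument of $h$ in the fourfold product has both properties. The expression in these parentheses is thus independent of the other factors and has mean zero.

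There are $O(D^{2f-1})$ other terms, each of modulus at most one. By Markov's inequality, $\|Y\|^4\le D^{2f-1/2}$ with probability tending to one. The sum of $Y$ over any rectangle $X\times\mathcal Y$ is then at most $\|Y\|\sqrt{DD'}\le D^{f-1/8}$. Hence the number of pairs $(z,F)\in X\times\mathcal Y$ with $\{z\}\cup F\in\mathcal T_\pi$ is at most

$$
R^{-1-f}DD'\sum_a\mu_X(a)\mu_{\mathcal Y}(\pi(a))+D^{f-1/8}.
$$

Divide by (5.1) and use $DD'=(1+o(1))f\binom Df$. This proves (iii) for large $D$. ∎

### 5.2. Splitting sets into halves

Fix $\kappa\ge1$ and $\theta\in(0,1)$. Since $f/R=O(\log R)$, we can choose a power $R$ of $7$ such that

$$
\frac{3f}R\Big(\frac{3\kappa}\theta\Big)^2R^{-c_0}\le\theta .\tag{5.2}
$$

Fix $D,\chi,h$ as in Lemma 5.1. These data do not depend on the formula to be encoded.

Given a formula, take the instance from Theorem 2.2. Replace each vertex of $V_1$ by $|V_2|D'$ copies and each vertex of $V_2$ by $|V_1|D$ copies. Replace each edge by a complete bipartite graph carrying the same map. This preserves regularity. It also preserves the value, as one sees by selecting a random copy of each vertex. We may thus assume

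$$
|V_1|D=|V_2|D' .
$$

On the disjoint union $\mathcal V=V_1\sqcup V_2\sqcup[D]$, define a weight $\operatorname{wt}$ equal to $f$ on $V_1$, to $2$ on $V_2$, and to $1$ on $[D]$. The weight of a set is the sum of the weights of its elements. Put

$$
\mathcal E=\big\{\{v,w\}\cup T:\ vw\in E,\ T\in\mathcal T_{\pi_{vw}}\big\},\qquad \tau=\frac{3|V_1|D}R .
$$

Each member of $\mathcal E$ has $d=f+2$ elements and weight $2f+2$. A *half* is a subset of weight $f+1$ of a member of $\mathcal E$. Let $\mathcal H$ be the set of halves. Every half has the form $\{v,z\}$ or $\{w\}\cup F$, where $v\in V_1$, $z\in[D]$, $w\in V_2$ and $F\in\binom{[D]}{f-1}$. A family $\mathcal Z\subseteq\mathcal H$ *splits* $e\in\mathcal E$ if $e$ is a disjoint union of two members of $\mathcal Z$.

**Lemma 5.2.** *(a) If the formula is satisfiable, some family of at most $\tau$ halves splits every member of $\mathcal E$.*

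*(b) Otherwise, every family of at most $\kappa\tau$ halves splits at most $6\theta|\mathcal E|$ members.*

*Proof.* (a) Let $\sigma$ satisfy all edges. Take the halves $\{v,z\}$ with $\chi(z)=\sigma(v)$ and the halves $\{w\}\cup F$ with $h(F)=\sigma(w)$. By Lemma 5.1(i), there are at most $|V_1|D/R+2|V_2|D'/R=\tau$ of them. Each $T\in\mathcal T_{\pi_{vw}}$ contains an element $z$ of color $\sigma(v)$, and then $h(T\setminus\{z\})=\sigma(w)$. Hence $\{v,w\}\cup T$ is split.

(b) We use the randomized decoding that is standard in reductions from label cover; see [14, 10]. Let $|\mathcal Z|\le\kappa\tau$, and put

$$
X_v=\{z:\{v,z\}\in\mathcal Z\},\qquad \mathcal Y_w=\{F:\{w\}\cup F\in\mathcal Z\}.
$$

Write $\mu_v=\mu_{X_v}$ and $\mu_w=\mu_{\mathcal Y_w}$, and denote their total masses by $|\mu_v|$ and $|\mu_w|$. By regularity, a uniformly random edge $vw$ satisfies

$$
\mathbb E\big(|\mu_v|+|\mu_w|\big)=\frac{R|\mathcal Z|}{|V_1|D}\le3\kappa .
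$$

Call $vw$ *light* if both masses are at most $3\kappa/\theta$. At most a fraction $\theta$ of the edges are not light.

Label the vertices independently according to the normalized measures, choosing any label where the mass is zero. The expected fraction of satisfied edges is at most $R^{-c_0}$. Therefore

$$
\mathbb E\Big[\mathbf 1[vw\text{ is light}]\sum_a\mu_v(a)\mu_w(\pi_{vw}(a))\Big]\le\Big(\frac{3\kappa}\theta\Big)^2R^{-c_0}.
$$

For each $vw$, consider the fraction of the sets $\{v,w\}\cup T$, $T\in\mathcal T_{\pi_{vw}}$, that are split. By Lemma 5.1(iii) and (5.2), its average over $vw$ is at most $3\theta$. By Lemma 5.1(ii), the fraction of split members of $\mathcal E$ is at most twice this average. ∎

### 5.3. Encoding by integers

For $\omega:G\to\mathbb Z$ and a multiset $F$ in $G$, write $\omega(F)=\sum_{g\in F}\omega(g)$. Call $\omega$ *separating* if different multisets with at most $2d$ elements have different sums. This is a higher-order Sidon condition; Sidon sets are also used in [1]. Identifying $G$ with $[|G|]$, a separating map is

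$$
\omega(g)=\sum_{i=0}^{2d}g^iW^i,\qquad W=2d|G|^{2d}+1 .\tag{5.3}
$$

Indeed, the base-$W$ digits of $\omega(F)$ are the power sums of $F$ of degrees $0,\dots,2d$. These determine $F$ by Newton's identities. For fixed $d$, the values (5.3) are polynomially bounded in $|G|$.

An arbitrary cover of the sums $\omega(s)$ need not consist of sums over subsets. The next lemma shows that it essentially does, up to a few shifts. The count of four-cycles in its proof is familiar from the Balog–Szemerédi–Gowers theorem; see [20].

**Lemma 5.3.** *Let $\omega$ be separating, let $\mathcal S$ be a family of $d$-subsets of $G$, let $\Lambda\subset\mathbb Z$ be finite, and let $0<\delta<1$. There is $\Theta\subset\mathbb Z$ with $|\Theta|\le2^{d+1}\delta^{-3}$ such that all but at most $\delta|\Lambda|^2$ of the sets $s\in\mathcal S$ with $\omega(s)\in\Lambda+\Lambda$ can be written as*

$$
s=F\sqcup F',\qquad \omega(F),\ \omega(F')\in\Lambda+\Theta .
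$$

*Proof.* Start with $\Theta=\emptyset$ and $\Gamma=\{(a,b)\in\Lambda^2:a+b\in\omega(\mathcal S)\}$. As long as $|\Gamma|>\delta|\Lambda|^2$, perform the following step.

Two applications of the Cauchy–Schwarz inequality give at least $|\Gamma|^4/|\Lambda|^4$ quadruples $(a,b,a_0,b_0)$ with

$$
(a,b),\ (a,b_0),\ (a_0,b),\ (a_0,b_0)\in\Gamma .
$$

Hence some $(a_0,b_0)\in\Gamma$ occurs with more than $\delta^3|\Lambda|^2$ pairs $(a,b)$. Delete these pairs from $\Gamma$. Write $a_0+b_0=\omega(s_0)$ with $s_0\in\mathcal S$, and add to $\Theta$ the numbers $\pm(b_0-\omega(F_0))$ for all $F_0\subseteq s_0$.

There are at most $\delta^{-3}$ steps, which gives the bound on $|\Theta|$. For a deleted pair, write

$$
a+b=\omega(s),\qquad a+b_0=\omega(s'),\qquad a_0+b=\omega(s'')
$$

with $s,s',s''\in\mathcal S$. Then $\omega(s)+\omega(s_0)=\omega(s')+\omega(s'')$. Since $\omega$ is separating, $s'\subseteq s\cup s_0$. With $F=s'\cap s$ and $F_0=s'\setminus s\subseteq s_0$, we obtain

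$$
\omega(F)=a+(b_0-\omega(F_0)),\qquad \omega(s\setminus F)=b-(b_0-\omega(F_0)).
$$

Thus $s$ has the required form. At most $\delta|\Lambda|^2$ pairs are never deleted. ∎

**Theorem 5.4.** *Fix an integer $K\ge1$ and $\beta\in(0,1)$. There is an integer $d$ such that a 3-CNF formula can be mapped in polynomial time to a set $G$, a separating map $\omega:G\to\mathbb Z_{>0}$, a family $\mathcal S$ of at least $1/\beta$ subsets of $G$ of size $d$, and an integer $\rho\ge1$. The number $\rho$ and the values of $\omega$ are polynomially bounded, and the following hold.*

*(a) If the formula is satisfiable, there is a closed family $\mathcal F$ with $|\mathcal F|\le\rho$ such that each $s\in\mathcal S$ is a disjoint union of two members of $\mathcal F$.*

*(b) Otherwise, for every $\Lambda\subset\mathbb Z$ with $|\Lambda|\le K\rho$, at most $\beta|\mathcal S|$ of the sets $s\in\mathcal S$ satisfy $\omega(s)\in\Lambda+\Lambda$.*

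*In particular, the size of a smallest 2-sumset cover is NP-hard to approximate within any constant factor.*

*Proof.* We may assume that $\beta$ is rational. Apply Section 5.2 with $\theta=\beta/9$ and $\kappa=3K/\theta$. Set

$$
L=2K\tau,\qquad \delta=\theta/L^2,\qquad H=2^{d+1}\delta^{-3},
$$

$$
q=\big\lceil\max\{2f,\ HL/\theta,\ H^2|\mathcal H|\}\big\rceil,\qquad \ell=q^{f+1},\qquad \rho=2\tau\ell .
$$

All these numbers are polynomially bounded.

Replace each $v\in\mathcal V$ by a block of $q^{\operatorname{wt}(v)}$ elements, and let $G$ be the disjoint union of the blocks. A *copy* of a set $e\subseteq\mathcal V$ consists of one element from the block of each $v\in e$. We give it the weight of $e$. Each half has $\ell$ copies, and each member of $\mathcal E$ has $\ell^2$ copies. Let $\mathcal S$ consist of all copies of members of $\mathcal E$, and define $\omega$ by (5.3). Then $|\mathcal S|=|\mathcal E|\ell^2\ge q\ge1/\beta$.

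(a) Take the family $\mathcal Z$ from Lemma 5.2(a). Let $\mathcal F$ consist of the nonempty subsets of copies of its members. A half has at most $f$ elements, so it contributes at most $(1+1/q)^f\ell\le2\ell$ sets. Hence $|\mathcal F|\le\rho$, and $\mathcal F$ has the required property. In particular, $\Lambda=\omega(\mathcal F)$ covers $\omega(\mathcal S)$.

(b) Let $|\Lambda|\le K\rho=L\ell$, and take $\Theta$ from Lemma 5.3. Then $|\Theta|\le H$, and the lemma has at most $\delta L^2\ell^2\le\theta|\mathcal S|$ exceptions. Call a subset $F$ of a member of $\mathcal S$ *good* if $\omega(F)\in\Lambda+\Theta$. There are at most $HL\ell$ good sets.

*Unequal splittings are rare.* A set of weight at least $f+2$ lies in at most $|\mathcal E|q^f$ members of $\mathcal S$. The number of members containing a good set of such weight is therefore at most

$$
HL\ell\,|\mathcal E|q^f=\frac{HL}q|\mathcal S|\le\theta|\mathcal S| .
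$$

Consequently, apart from at most $2\theta|\mathcal S|$ exceptions, each $s\in\mathcal S$ with $\omega(s)\in\Lambda+\Lambda$ is a disjoint union of two good copies of halves.

*There are few good copies of halves.* Let $\Omega$ be the set of sums of copies of halves. For distinct $t,t'\in\Theta$, the elements of $(\Omega-t)\cap(\Omega-t')$ correspond to pairs $(F,F')$ of copies of halves with $\omega(F)-\omega(F')=t-t'$.

Suppose that there is such a pair $(F_1,F_1')$. Its two sets are different and have equal weight, so there is $g\in F_1\setminus F_1'$. Every such pair $(F,F')$ satisfies $\omega(F)+\omega(F_1')=\omega(F')+\omega(F_1)$. Since $\omega$ is separating, $g\in F$. At most $|\mathcal H|\ell/q$ copies of halves contain $g$, and $F$ determines $F'$. Thus each of the intersections has at most $|\mathcal H|\ell/q$ elements. By the Bonferroni inequality, the number of good copies of halves is at most

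$$
\sum_{t\in\Theta}|\Lambda\cap(\Omega-t)|\le|\Lambda|+H^2|\mathcal H|\ell/q\le(L+1)\ell .\tag{5.4}
$$

*Averaging.* Choose one element from each block, independently and uniformly. This selects one copy of every subset of $\mathcal V$. Let $\mathcal Z$ consist of the halves whose selected copy is good. By (5.4),

$$
\mathbb E|\mathcal Z|\le L+1\le\theta\kappa\tau .
$$

Hence $|\mathcal Z|\le\kappa\tau$ with probability at least $1-\theta$. By Lemma 5.2(b), the expected fraction of $\mathcal E$ split by $\mathcal Z$ is at most $7\theta$. This expectation equals the fraction of members of $\mathcal S$ that are disjoint unions of two good copies of halves. Adding the exceptions gives $9\theta=\beta$. ∎

## 6. Hardness of model reduction for BQO systems

We now turn the integers $\omega(s)$ into well-separated resonances. The first lemma shows that a signal of bounded order is almost orthogonal to every resonance near which it has no pole. No bound on its coefficients is needed.

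**Lemma 6.1.** *Let $J\subset\mathbb Z$ be finite with $|J|\ge2$, let $\nu\ge1$, and let $\Delta\ge2\nu|J|^2$. Put*

$$
e_j(t)=\sqrt2\,e^{(-1+\mathrm i\Delta j)t},\qquad \eta=\sum_{j\in J}c_je_j,\qquad \tfrac12\le|c_j|\le1 .
$$

*Let $\hat\eta\in L^2(0,\infty)$ solve a homogeneous linear differential equation with constant coefficients and of order at most $\nu$. Let $J_1$ consist of those $j\in J$ for which some characteristic root $\zeta$ satisfies $|\operatorname{Im}\zeta-\Delta j|<\Delta$. Then, in $L^2(0,\infty)$,*

$$
\|\eta\|^2\ge|J|/8,\qquad |\langle\eta,\hat\eta\rangle|\le\big(\sqrt{2|J_1|}+1\big)\|\hat\eta\| .
$$

*Proof.* The $e_j$ have norm one, and $|\langle e_j,e_l\rangle|\le2/\Delta$ for $j\ne l$. Since $\Delta\ge4|J|$, the eigenvalues of their Gram matrix lie in $[\frac12,\frac32]$. This gives the first inequality and $\|\sum_{j\in J_1}c_je_j\|^2\le2|J_1|$.

Since $\hat\eta\in L^2$, it lies in the space $\mathcal K$ associated with the roots of negative real part. Let $j\notin J_1$ and $\lambda=-1+\mathrm i\Delta j$. For a root $\zeta$ with $\operatorname{Re}\zeta=-a<0$,

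$$
1-\frac{|\lambda-\zeta|^2}{|\lambda+\bar\zeta|^2}=\frac{4a}{(1+a)^2+(\operatorname{Im}\zeta-\Delta j)^2}\le\frac{4a}{a^2+\Delta^2}\le\frac2\Delta .
$$

By Lemma 2.3, the projection of $e_j$ onto $\mathcal K$ has squared norm at most $2\nu/\Delta\le|J|^{-2}$. Hence $|\langle e_j,\hat\eta\rangle|\le\|\hat\eta\|/|J|$. Summing over $j\notin J_1$ proves the second inequality. ∎

**Theorem 6.2.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. A 3-CNF formula can be mapped in polynomial time to an admissible SISO BQO system $\Sigma$ with polynomially bounded integer entries, an integer $r$, and a rational $t_0>0$, such that the following hold.*

*(a) If the formula is satisfiable, $\Sigma$ is equivalent to an admissible BQO system of order at most $r$.*

*(b) Otherwise, for every BQO system $\hat\Sigma$ of order at most $Kr$, stable or not, and every pulse $u=c\,\mathbf 1_{[0,t_0]}$ with $c\ne0$,*

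$$
\|y-\hat y\|_{L^2(0,\infty)}\ge(1-\varepsilon)\|y\|_{L^2(0,\infty)}>0 .
$$

*Proof.* We may assume that $K$ is an integer. Apply Theorem 5.4 with $16K$ in place of $K$ and with $\beta=\varepsilon/64$. Let $\mathcal F_0$ be the closed family of nonempty proper subsets of members of $\mathcal S$. Set

$$
r=2\rho,\qquad n=2|\mathcal F_0|,\qquad \alpha=n^2,\qquad J=\omega(\mathcal S)\cup(-\omega(\mathcal S)),
$$

$$
\nu=(Kr+1)^2,\qquad \Delta=2\nu|J|^2,\qquad t_0=\frac1{2d^2\alpha\Delta\max_g\omega(g)} .
$$

Define an input-output map by

$$
\dot\xi_g=\lambda_g\xi_g+u,\qquad \lambda_g=\alpha\big(-1+\mathrm id\Delta\omega(g)\big),\qquad y=2\operatorname{Re}\sum_{s\in\mathcal S}\xi^s .\tag{6.1}
$$

*Realizations.* Let $\mathcal F\subseteq\mathcal F_0$ be closed, and suppose that each $s\in\mathcal S$ is a disjoint union $F\sqcup F'$ of two members of $\mathcal F$. Choose one such splitting for each $s$, and take $\operatorname{Re}\xi^F$ and $\operatorname{Im}\xi^F$, $F\in\mathcal F$, as states. By (2.2) and

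$$
2\operatorname{Re}\xi^s=2\operatorname{Re}\xi^F\operatorname{Re}\xi^{F'}-2\operatorname{Im}\xi^F\operatorname{Im}\xi^{F'},
$$

this is a BQO realization of (6.1) of order $2|\mathcal F|$.

Its matrix $A$ is block diagonal. The blocks are normal integer matrices with eigenvalues $\alpha(-|F|\pm\mathrm id\Delta\omega(F))$. Moreover, $C=0$, and the entries of $B,N_1,M_1$ lie in $\{0,\pm1\}$. Thus $\|e^{At}\|\le e^{-\alpha t}$ and $\|N_1\|^2,\|M_1\|^2\le n^2<2\alpha$, so the realization is admissible.

Let $\Sigma$ be such a realization with $\mathcal F=\mathcal F_0$. It is computable in polynomial time. For a satisfiable formula, intersect the family in Theorem 5.4(a) with $\mathcal F_0$. This proves (a).

*The pulse response.* Let $u=c\,\mathbf 1_{[0,t_0]}$. For $0\le t\le t_0$, we have $\xi_g(t)=c\int_0^te^{\lambda_gt'}dt'$, so $|\xi_g(t)|\le|c|t_0$. Since $|e^{\lambda_gt}-1|\le|\lambda_g|t$ and $|\lambda_g|t_0\le1/d$,

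$$
\Big|\frac{\xi_g(t_0)}{ct_0}-1\Big|\le\frac1{2d},\qquad\text{and hence}\qquad \frac12\le\Big|\frac{\xi^s(t_0)}{(ct_0)^d}\Big|\le1\quad(s\in\mathcal S).
$$

Rescale the output by

$$
\eta(t)=\sqrt2\,(ct_0)^{-d}\,y\Big(t_0+\frac t{d\alpha}\Big),\qquad t\ge-d\alpha t_0,
$$

and define $\hat\eta$ from $\hat y$ in the same way. This preserves the relative error. For $t\ge0$, the function $\eta$ has the form in Lemma 6.1. On $[-d\alpha t_0,0]$, we have $|\eta|\le\sqrt2|J|$. This interval has length at most $1/(2|J|^2)$, so the $L^2$ norm of $\eta$ on it is at most one.

*The reduced model.* Let $\hat\Sigma$ have order $\hat n\le Kr$. If $\hat y\notin L^2$, there is nothing to prove. Put $\bar x=(1,\hat x)$, and let $\zeta_0,\dots,\zeta_{\hat n}$ be the eigenvalues of $\operatorname{diag}(0,\hat A)/(d\alpha)$. The output $\hat y$ is linear in $\bar x\otimes\bar x$. For $t\ge0$, the function $\hat\eta$ therefore solves a homogeneous differential equation of order $(\hat n+1)^2\le\nu$ with characteristic roots $\zeta_i+\zeta_l$. Define

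$$
\Lambda=\big\{\lfloor\operatorname{Im}\zeta_i/\Delta\rfloor:0\le i\le\hat n\big\}+\{0,1\}.\tag{6.2}
$$

If $|\operatorname{Im}(\zeta_i+\zeta_l)-\Delta j|<\Delta$, the two corresponding floors add up to $j$, $j-1$ or $j-2$. Hence $J_1\subseteq\Lambda+\Lambda$. Also, $J_1=-J_1$ because $\hat A$ is real.

Suppose that

$$
|\omega(\mathcal S)\cap(\Lambda+\Lambda)|\le\beta|\mathcal S| .\tag{6.3}
$$

Then $|J_1|\le\beta|J|$. On the whole interval $(-d\alpha t_0,\infty)$, Lemma 6.1 and $|J|\ge2/\beta$ give

$$
|\langle\eta,\hat\eta\rangle|\le\big(\sqrt{2\beta|J|}+2\big)\|\hat\eta\|\le8\sqrt\beta\,\|\eta\|\,\|\hat\eta\| .
$$

It follows that

$$
\|\eta-\hat\eta\|^2\ge(1-64\beta)\|\eta\|^2\ge(1-\varepsilon)^2\|\eta\|^2 .\tag{6.4}
$$

Finally, $|\Lambda|\le2(Kr+1)\le16K\rho$. For an unsatisfiable formula, Theorem 5.4(b) gives (6.3), and (6.4) proves (b). ∎

**Corollary 6.3.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. Unless P = NP, neither of the following tasks can be solved in polynomial time for admissible SISO BQO systems with integer entries.*

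*(a) Compute a number between $r_{\min}(\Sigma)/K$ and $Kr_{\min}(\Sigma)$.*

*(b) Given $\Sigma$, $r$ and $t_0$ with $r_{\min}(\Sigma)\le r$, compute a BQO system with rational entries and order at most $Kr$ whose relative $L^2$ error for $u=\mathbf 1_{[0,t_0]}$ is less than $1-\varepsilon$.*

*In particular, unless P = NP, there are no rational Gramians computable in polynomial time for which $\operatorname{rank}(PQ)$ is always within a constant factor of $r_{\min}$.*

*Proof.* We may assume that $K$ is an integer. For (a), apply Theorem 6.2 with $K^2$ in place of $K$. The computed number is at most $Kr$ for a satisfiable formula and greater than $Kr$ otherwise. The last assertion follows, since ranks of rational matrices are computable in polynomial time.

For (b), run the proposed algorithm on the instance from Theorem 6.2. Reject if it exceeds its time bound or does not return a BQO system of order at most $Kr$. Otherwise, compute numbers $a_i$ with $|a_i-\operatorname{Im}\zeta_i/\Delta|\le1$. This takes polynomial time, by approximating the roots of the characteristic polynomial; see, e.g., [15]. The set

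$$
\Lambda'=\{\lfloor a_i\rfloor:0\le i\le\hat n\}+\{-1,0,1,2\}
$$

contains (6.2) and has at most $4(Kr+1)\le16K\rho$ elements. Accept if $\Lambda'+\Lambda'$ contains more than $\beta|\mathcal S|$ elements of $\omega(\mathcal S)$.

By Theorem 5.4(b), an unsatisfiable formula is rejected. For a satisfiable formula, the returned model violates (6.4). It therefore violates (6.3), and the formula is accepted. ∎

**Remark 6.4.** The obstruction comes from requiring a small *BQO* model. For the systems in Theorem 6.2, a bilinear model of least order is found by linear algebra, as in [13, 6]. In case (a), its order is at most $r(r+3)/2$. The hard step is to recover the further saving that the quadratic output permits.

## 7. Conclusion

The Gramians of a BQO system identify dispensable states, but they need not reveal its minimal order. No other choice of Gramians removes this defect in general. Coordinate-free methods can need quadratically many states, which matches lifting up to a constant factor. Unless P = NP, no polynomial-time method can guarantee a constant factor in the order, even at a fixed relative error arbitrarily close to one.

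These are worst-case results, and they do not conflict with the good performance of BT in the experiments of [8]. The systems in Section 6 are lightly damped, and the degree of their input-output maps grows with $K$ and $1/\varepsilon$. Generic systems retain a unique minimal realization. It remains open whether a polynomial-time method that breaks symmetries can always reach order $O(r_{\min}^{2-c})$ for some $c>0$.
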